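\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{Var}}
\def\TV{\mathrm{TV}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\allowdisplaybreaks

\title{\bf\Large Limits of Radius Information in High Dimensional\\ Change Point Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial-sign changepoint tests discard the radii of the observations, and Liu, Feng, Peng and Wang have proposed using the radii to strengthen their max-$L_2$-type tests. We determine how large the gain can be for elliptical noise with known scatter matrix. Let the sample size $n$ and dimension $p$ satisfy $n\le(1-\varepsilon)p$, and let the radius $R$ have any law with $\zeta_2=\E R^{-2}<\infty$. We prove that no test, even one that is told the radii, detects all changes at time $\tau$ of squared size $o(\{\zeta_2^2p\tau(n-\tau)\}^{-1/2})$. This rate involves the geometric mean of the two segment lengths, whereas the Gaussian rate involves their harmonic mean. For known $\tau$ with at least three observations on each side, it is attained under discrete radial laws with known, geometrically separated support and four inverse moments. Their tails may be arbitrarily heavy. For these laws we also find the sharp constant when $\tau$ is unknown, the endpoints are trimmed and $n(\log\log n)^2=o(p)$. At equal $\zeta_2$, it lies below the Gaussian boundary by the factor $n/\sqrt{2\tau(n-\tau)}$. Finally, we obtain the rate at a known location for noise on a smooth shell of given thickness, and show that no lower bound valid for all radial laws exists when $n\ge p+2$.
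\end{abstract}

\section{Introduction}

Heavy tails are common in high-dimensional sequences, and spatial signs offer a simple defence against them. Each centred observation is replaced by its direction, and its radius is thrown away. This paper studies how much is lost in that step when the aim is to detect a change in location.

We observe $X_1,\ldots,X_n\in\mathbb R^p$ from the model
\begin{equation}\label{model}
X_i=\theta_0+\delta\,\ind{i>\tau}+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with unknown $\theta_0$ and i.i.d.\ noise, and we test
\begin{equation}\label{hyp}
H_0:\ \delta=0\qquad\text{versus}\qquad H_1:\ \delta\ne0\ \text{ and }\ 1\le\tau\le n-1 .
\end{equation}

For standard Gaussian noise the limits of detection are known. Following Enikeeva and Harchaoui \cite{EH}, Liu, Gao and Samworth \cite[Theorem 5]{LGS} showed that the sharp boundary for dense changes at an unknown location is
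\begin{equation}\label{gauss}
\|\delta\|^2=\frac{2n\sqrt{p\log\log n}}{\tau(n-\tau)} .
\end{equation}
The effective sample size $\tau(n-\tau)/n$ is half the harmonic mean of the segment lengths, so the shorter segment determines the rate. Li, Chen, Wang and Yu \cite{LCWY} quantified how heavy-tailed coordinates make the problem harder.

Liu, Feng, Peng and Wang \cite{LFPW} built max-$L_\infty$-type and max-$L_2$-type tests from spatial medians and spatial signs, under a noise model that contains the elliptical laws. They proved that the max-$L_2$-type tests are consistent when $\tau=[cn]$ and $\|\delta\|\to\infty$, subject to side conditions. In closing, they proposed incorporating the radii into these tests. Song, Wen and Feng \cite{SWF} have since developed regularized Hotelling scans based on spatial medians and signs.

The established way to use radii is to weight the signs. Inverse norm weights are optimal among weighted sign statistics in one-sample problems \cite{FLM,YZF}, and they have been extended to two samples \cite{HLZF}. Their effect is to replace the squared mean of the inverse radius by the mean of its square. Under the usual moment conditions this changes a constant. One might therefore expect that the radii are worth a constant factor and no more.

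In this paper we show that they can be worth a power of $n$, and we identify the largest possible gain. All results concern elliptical noise with known scatter. Write $\zeta_2=\E\|\epsilon_1\|^{-2}$ and
\begin{equation}\label{bn}
b_n(\tau)=\frac{2\sqrt{2\log\log n}}{\zeta_2\sqrt{p\,\tau(n-\tau)}} .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item[(i)] For $n\le(1-\varepsilon)p$ we prove a finite-sample lower bound of order $\{\zeta_2^2p\tau(n-\tau)\}^{-1/2}$ on the detectable value of $\|\delta\|^2$. It holds for every radial law with $\zeta_2<\infty$, even when the radii are revealed. When $\tau$ is unknown, $n(\log\log n)^2=o(p)$ and the inverse fourth moment is controlled, the bound sharpens to $b_n(\tau)$.
\item[(ii)] We construct tests that attain both bounds for $\tau$ not too close to the endpoints, when the radial law has a known, separated support and four inverse moments. Such laws lie within the model of \cite{LFPW}. At equal $\zeta_2$, the ratio of \eqref{gauss} to \eqref{bn} is $n/\sqrt{2\tau(n-\tau)}$. It equals $\sqrt2$ at the midpoint and has order $n^{(1-\lambda)/2}$ at $\tau=n^\lambda$.
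\item[(iii)] For a smooth shell on which $\|\epsilon_1\|^2$ fluctuates on the scale $\omega$, with $n\le(1-\varepsilon)p$ and known $2\le\tau\le n/2$, we show that the minimax rate is
\[
\min\Big\{\sqrt p/\tau,\ \sqrt{(\omega^2+p/n)/\tau}\Big\}.
\]
\end{itemize}

The main difficulty is the lower bound. Given the radii, the noise has no density in $\mathbb R^p$, and two different shifts give mutually singular laws. Only the unknown centre hides the change. We pass to the matrix of pairwise distances and compare a Brownian shift of the data with a deterministic translation of that matrix.

Section \ref{sec:pre} states the assumptions. Section \ref{sec:lower} gives the lower bounds, Section \ref{sec:test} the tests that attain them, and Section \ref{sec:shell} the results for shells. Section \ref{sec:con} concludes, and the appendix contains the proofs.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_1$ for the $L^1$ norm of a function. Total variation distance is denoted by $\TV$, and $\ell=\log\log n$.

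\section{Preliminary}\label{sec:pre}

Throughout, the noise is
\begin{equation}\label{noise}
\epsilon_i=R_iU_i ,
\end{equation}
where the $U_i$ are uniform on the unit sphere of $\mathbb R^p$, the radii $R_i>0$ are identically distributed, and all these variables are independent. Put $\zeta_k=\E R_1^{-k}$.

\begin{remark}
The model of \cite{LFPW} is $\epsilon_i=\nu_i\Gamma W_i$, with $\nu_i$ independent of the spatial sign of $W_i$. Model \eqref{noise} is the case $\Gamma=I_p$, $W_i\sim N(0,I_p)$ and $\nu_i=R_i/\|W_i\|$. Any known invertible $\Gamma$ reduces to this case, with $\|\Gamma^{-1}\delta\|$ in place of $\|\delta\|$. Lower bounds for known $\Gamma$ also apply to tests that do not know it.
\end{remark}

A test is a function $\phi$ of the data with values in $[0,1]$. It has level $\alpha$ if $\E\phi\le\alpha$ under $H_0$ for every $\theta_0$. An \emph{oracle test} may also depend on the radial law and on $R_1,\ldots,R_n$. Each theorem will say which of the following assumptions it uses.

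\begin{assumption}\label{a1}
There is a constant $C_0$ such that $\zeta_4\le C_0\zeta_2^2<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
$R_i=\sqrt p\,\varrho_i$, where the law of $\varrho_i$ is fixed and $\E\varrho_1^{-4}<\infty$. This law is concentrated on a known set $\mathcal R\subset(0,\infty)$. For some $\eta_0>0$, any two elements $r<r'$ of $\mathcal R$ satisfy $r'/r\ge1+\eta_0$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} holds when $\zeta_k\asymp p^{-k/2}$, as in \cite{LFPW}, and it follows from Assumption \ref{a2}. Examples for Assumption \ref{a2} are $\varrho_i=1$, and the heavy-tailed laws $\pr(\varrho_i=2^j)\propto2^{-aj}$, $j\ge0$, with any tail index $a>0$. More generally, take any fixed law with four inverse moments and round it to the powers of $1+\eta_0$. This changes each radius by a factor of at most $1+\eta_0$, and the result satisfies Assumption \ref{a2}. The probabilities of the atoms need not be known.
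\end{remark}

\section{Lower bounds for all radial laws}\label{sec:lower}

We begin with a change whose location is known to the test.

\begin{theorem}\label{t1}
For each $\varepsilon\in(0,1)$ there are constants $C_\varepsilon$ and $p_\varepsilon$ with the following property. Let $p\ge p_\varepsilon$, $1\le\tau<n\le(1-\varepsilon)p$ and $\zeta_2<\infty$. Then every oracle test $\phi$ of level $\alpha$ satisfies, for all $b>0$,
\[
\inf_{\theta_0,\ \|\delta\|^2\ge b}\E\phi\ \le\ \alpha+C_\varepsilon\,b\,\zeta_2\sqrt{p\,\tau(n-\tau)}+e^{-p/16}.
\]
\end{theorem}

When the location is unknown, we obtain an explicit constant.

\begin{theorem}\label{t2}
Suppose Assumption \ref{a1} holds, $n\to\infty$ and $n(\log\log n)^2=o(p)$. Fix $\lambda,c\in(0,1)$. Then any sequence of oracle tests of level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf\big\{\E\phi:\ \theta_0\in\mathbb R^p,\ n^\lambda\le\tau\le n-n^\lambda,\ \|\delta\|^2\ge c\,b_n(\tau)\big\}\le\alpha .
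\]
\end{theorem}

\begin{remark}
Neither theorem assumes a density or any positive moment for the radius. They cover every way of adding radius information to the tests of \cite{LFPW}. For $\tau=[cn]$, Theorem \ref{t1} shows that such a test cannot detect all changes with $\|\delta\|^2=o\{1/(n\sqrt p\,\zeta_2)\}$.
\end{remark}

Some restriction of $n$ in terms of $p$ is necessary.

\begin{pro}\label{p1}
Suppose $R_i$ is constant, $p\ge2$ and $n\ge p+2$. Reject $H_0$ unless all observations lie on a common sphere. This test has size zero, and it has power one for every $1\le\tau<n$ and $\delta\ne0$.
\end{pro}

\section{Radius-based max-$L_2$-type tests}\label{sec:test}

For two observations with the same centre,
\begin{equation}\label{id}
\|X_i-X_j\|^2-R_i^2-R_j^2=-2\epsilon_i^\top\epsilon_j .
\end{equation}
Exact radii therefore give access to inner products about the true centre, although that centre is unknown. A change adds $\|\delta\|^2$ to the mean of \eqref{id} for each of the $\tau(n-\tau)$ pairs that straddle it. A statistic that eliminates the radii, such as that of Chen and Qin \cite{CQ}, has to use the pairs within each segment as well. The shorter segment has few such pairs, and this is where the harmonic mean comes from.

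Under Assumption \ref{a2} the radii can be recovered exactly. That high-dimensional distances reveal individual scales was used for mean estimation in \cite{CDKL}. Given $i$, let $i_1,i_2$ be the two smallest indices in $\{1,2,3\}\setminus\{i\}$. Let $\hat R_i\in\sqrt p\,\mathcal R$ be the point whose square is nearest to
\[
(X_i-X_{i_1})^\top(X_i-X_{i_2}),
\]
with an arbitrary choice if there is no unique such point. Define $\check R_j$ in the same way from the two largest indices in $\{n-2,n-1,n\}\setminus\{j\}$. For $3\le k\le k'\le n-3$, set
\[
Z(k,k')=\frac{\sqrt p}{2}\Big(\sum_{i\le k}\hat R_i^{-2}\sum_{j>k'}\check R_j^{-2}\Big)^{-1/2}
\sum_{i\le k}\sum_{j>k'}\frac{\|X_i-X_j\|^2-\hat R_i^2-\check R_j^2}{\hat R_i^2\check R_j^2}.
\]
Split $\{3,\ldots,n-3\}$ into the intervals on which $\lfloor\ell\log\{t/(n-t)\}\rfloor$ is constant in $t$. Let $Z_{n,p}$ be the maximum of $Z(k,k')$ over these intervals $[k,k']$.

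\begin{theorem}\label{t3}
Suppose Assumption \ref{a2} holds, $n\to\infty$ and $n=O(p)$.
\begin{itemize}
\item[(i)] Let $3\le\tau\le n-3$ be known. The test that rejects when $Z(\tau,\tau)>\alpha^{-1/2}$ has size at most $\alpha+o(1)$. Its power tends to one if $\|\delta\|^2\zeta_2\sqrt{p\tau(n-\tau)}\to\infty$.
\item[(ii)] The test that rejects when $Z_{n,p}>\sqrt{2\ell+4\log\ell}$ has size tending to zero. For any $c>1$ and $\lambda_n\to\infty$, its power tends to one uniformly over $\theta_0$, $\lambda_n\le\tau\le n-\lambda_n$ and $\|\delta\|^2\ge c\,b_n(\tau)$.
\end{itemize}
\end{theorem}

\begin{remark}
Under Assumption \ref{a2}, Theorems \ref{t1} and \ref{t3}(i) give the minimax rate at a known location $3\le\tau\le n-3$ for $n\le(1-\varepsilon)p$. Theorems \ref{t2} and \ref{t3}(ii) show that $b_n(\tau)$ is the sharp boundary over $n^\lambda\le\tau\le n-n^\lambda$ when $n\ell^2=o(p)$. This range includes $p\asymp n^{3/2}$, which meets the dimension conditions of \cite{LFPW}.
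\end{remark}

\begin{remark}
Take $R_i=\sqrt p$. The noise has identity covariance, and weighting the true signs by any function of the true radii leaves them unchanged. Yet the boundary is $2\sqrt{2p\ell/\{\tau(n-\tau)\}}$, which is smaller than \eqref{gauss} at every $\tau$. The gain thus has a different source from the one studied in \cite{FLM,HLZF,YZF}.
\end{remark}

\section{The effect of shell thickness}\label{sec:shell}

The improvement in rate does not require a discrete law. We now let the radius have a smooth density and vary its spread.

\begin{assumption}\label{a3}
$R_i^2=p+\omega\xi_i$ with $0\le\omega\le p/2$. The $\xi_i$ have a fixed density $g\in C^2(\mathbb R)$, supported in $[-1,1]$, with $\int_{g>0}(g'^2+g''^2)/g<\infty$.
\end{assumption}

An example is $g(x)\propto(1-x^2)_+^4$. Let $\bar D_{LL}$, $\bar D_{RR}$ and $\bar D_{LR}$ be the averages of $\|X_i-X_j\|^2$ over distinct pairs within the first segment, within the second, and across the two. Define
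\[
T_1=\bar D_{LR}-\bar D_{RR},\qquad T_2=\bar D_{LR}-(\bar D_{LL}+\bar D_{RR})/2 .
\]
Here $T_2$ is the Chen--Qin statistic. Contrasts such as $T_1$ appear in the two-sample test of Biswas and Ghosh \cite{BG}. Neither statistic involves the radial law.

\begin{theorem}\label{t4}
Suppose Assumption \ref{a3} holds, $p\to\infty$ and $n\le(1-\varepsilon)p$ for a fixed $\varepsilon>0$. Let $2\le\tau\le n/2$ be known, and put
\[
b^*=\min\Big\{\frac{\sqrt p}{\tau},\ \sqrt{\frac{\omega^2+p/n}{\tau}}\Big\}.
\]
\begin{itemize}
\item[(i)] If $b/b^*\to0$, then any tests of level $\alpha$ satisfy $\inf_{\theta_0,\|\delta\|^2\ge b}\E\phi\le\alpha+o(1)$. The tests may depend on the radial law, but are not given the radii.
\item[(ii)] Suppose $b/b^*\to\infty$. Reject when $T>b/2$, where $T=T_1$ if $\omega^2+p/n\le p/\tau$ and $T=T_2$ otherwise. The size tends to zero, and the power tends to one uniformly over $\theta_0$ and $\|\delta\|^2\ge b$.
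\end{itemize}
\end{theorem}

\begin{remark}
There are three regimes. For $\omega^2\ge p/\tau$ the Gaussian rate $\sqrt p/\tau$ is optimal. For $p/n\le\omega^2\le p/\tau$ the rate is $\omega/\sqrt\tau$. For $\omega^2\le p/n$ it is $\sqrt{p/(n\tau)}$, the universal limit of Theorem \ref{t1}. For comparison, the squared radius of Gaussian noise has variance $2p$.
\end{remark}

\section{Concluding remarks}\label{sec:con}

For elliptical noise with $n\le(1-\varepsilon)p$, radius information can at best replace the harmonic mean of the segment lengths by their geometric mean in the detection rate. Discrete radial laws and thin shells achieve this.

Our tests use a known scatter matrix, and we have not shown that the gain survives its estimation. The lower bounds concern the worst direction of change, so they do not determine the boundary for sparse alternatives. They also do not cover the non-elliptical members of the model in \cite{LFPW}. The sharp constant for $n\asymp p$, and the transition as $n/p\to1$, remain open.

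\appendix
\section{Proofs}

In Sections \ref{s:main}--\ref{s:t2} we condition on $R_i=r_i$, unless we explicitly average over the radii. We assume that $n\le(1-\varepsilon)p$ and that $p$ is large in terms of $\varepsilon$. The constant $C$ depends only on $\varepsilon$ and may change from line to line.

For a location $k$, put $m=n-k$, $L=\{1,\ldots,k\}$ and $L^c=\{k+1,\ldots,n\}$. Define $u,v\in\mathbb R^n$ by $u_i=r_i^{-1}\ind{i\le k}$ and $v_i=r_i^{-1}\ind{i>k}$, and let
\[
A=\|u\|^2,\qquad B=\|v\|^2,\qquad N=\tfrac12(uv^\top+vu^\top),\qquad V=(A+B)(kB+mA).
\]
Then $\|N\|_F^2=AB/2$. We add a subscript $k$ when the location varies.

For a configuration $x=(x_1,\ldots,x_n)$, let
\[
K(x)_{ij}=\frac{r_i^2+r_j^2-\|x_i-x_j\|^2}{2r_ir_j}.
\]
Given the radii, $K(x)$ is equivalent to the matrix of distances. Under $H_0$ we have $K(X)=G:=(U_i^\top U_j)_{i,j\le n}$. By Lemma \ref{cited}(a), the law $P_0$ of $G$ has density
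\[
f(G)\propto(\det G)^q,\qquad q=(p-n-1)/2,
\]
on the set $\mathcal E$ of positive definite correlation matrices. We extend $f$ by zero to all symmetric matrices with unit diagonal. The extension is $C^2$ because $q>2$.

Let $P_{k,b}$ be the law of $K(X)$ when $\tau=k$ and $\delta\sim N(0,(b/p)I_p)$. Let $Q_{k,b}$ be the law of $G-bN$. This corresponds to adding exactly $b$ to each squared distance across the changepoint.

\subsection{Proof of main lemmas}\label{s:main}

\begin{lemma}\label{red}
Let $\pi$ be a prior on $(\tau,\delta)$ under which $\delta$ is spherically symmetric given $\tau$. Let $P_\pi$ be the resulting law of $K(X)$ given the radii. For any set $\Theta$ and any oracle test of level $\alpha$,
\[
\inf_{\theta_0,\ (\tau,\delta)\in\Theta}\E\phi\le\alpha+\E\,\TV(P_\pi,P_0)+\pi(\Theta^c),
\]
where the expectation on the right is over the radii.
\end{lemma}

\begin{proof}
Let $\vartheta\sim N(0,\sigma^2I_p)$, let $O$ be an independent Haar orthogonal matrix, and put
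\[
\tilde\phi(x,r)=\E\,\phi\big((\vartheta+O(x_i-x_1))_{i\le n},\,r\big).
\]
This depends on $x$ only through $K(x)$. Give $\theta_0$ the prior $N(0,\sigma^2I_p)$. Under both $H_0$ and $\pi$, the differences $X_i-X_1$ are jointly rotation invariant given the radii. Given the noise and $(\tau,\delta)$, the law of $X_1$ is within $\min(1,R_1/\sigma)$ of $N(0,\sigma^2I_p)$ in total variation. Hence the mean values of $\phi$ and $\tilde\phi$ differ by at most $\E\min(1,R_1/\sigma)$ under either hypothesis. The average power is therefore at most
\[
\alpha+\E\,\TV(P_\pi,P_0)+2\E\min(1,R_1/\sigma).
\]
It is also at least the infimum in the statement minus $\pi(\Theta^c)$. Let $\sigma\to\infty$.
\end{proof}

Put $\Omega=G^{-1}$ and $\Xi=\max(\|G\|,\|\Omega\|)\ge1$. Let $g_i=v$ for $i\le k$ and $g_i=-u$ for $i>k$. Define $y\in\mathbb R^n$ by $y_i=(\Omega g_i)_i$.

\begin{lemma}\label{mom}
We have $\E\,\Xi^{14}\le C$ and $(\E\|y\|^4)^{1/2}\le C(kB+mA)/p$. If $n\to\infty$ and $n=o(p)$, then $\|G-I_n\|=O_p(\sqrt{n/p})$.
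\end{lemma}

\begin{proof}
Realize the $U_i$ as the normalized rows of an $n\times p$ standard Gaussian matrix. The row norms lie between its extreme singular values $s_{\min}$ and $s_{\max}$. Thus the eigenvalues of $G$ lie in $[(s_{\min}/s_{\max})^2,(s_{\max}/s_{\min})^2]$. The first and last claims now follow from Lemma \ref{cited}(b).

Up to sign, $\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}$ is the cosine between the projections of $U_1$ and $U_2$ onto the orthogonal complement of $U_3,\ldots,U_n$. These projections have independent uniform directions in dimension $p-n+2\ge\varepsilon p$. The Cauchy--Schwarz inequality gives $\E\,\Omega_{12}^4\le Cp^{-2}$.

For $i\le k$ we have $y_i=\sum_{j>k}\Omega_{ij}v_j$. Multiplying the $U_j$, $j>k$, by independent random signs preserves their law and multiplies the summands by those signs. Averaging over the signs gives
\[
\E y_i^4\le3\,\E\Big(\sum_{j>k}\Omega_{ij}^2v_j^2\Big)^2\le3B^2\,\E\,\Omega_{12}^4\le CB^2/p^2 .
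\]
Likewise $\E y_i^4\le CA^2/p^2$ for $i>k$. Finally, $(\E\|y\|^4)^{1/2}\le\sum_i(\E y_i^4)^{1/2}$.
\end{proof}

Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$. Write $\partial$ for the derivative in the direction $N$, and $\partial_i$ for the derivative in the direction $\Lambda_i=e_ig_i^\top+g_ie_i^\top$. All these directions have zero diagonal. Define
\[
\mathcal A\psi=\frac12\sum_{i,j}G_{ij}\,\partial_i\partial_j\psi,\qquad
\mathcal A^*f=\frac12\sum_{i,j}\partial_i\partial_j(G_{ij}f).
\]

\begin{lemma}\label{score}
We have $\|\partial f\|_1\le C\sqrt{pAB}$, $\|\partial^2f\|_1\le CpAB$ and $\|\mathcal A^*f\|_1\le Cp\sqrt V$.
\end{lemma}

\begin{proof}
Since $\int\partial^2f=0$,
\[
\mathcal I:=\E(\partial\log f)^2=-\E\,\partial^2\log f=q\,\E\,\tr(\Omega N\Omega N)\le CpAB .
\]
Moreover $\partial^2\log f\le0$, so $\|\partial^2f\|_1\le2\mathcal I$. Also $\|\partial f\|_1\le\sqrt{\mathcal I}$. This proves the first two bounds.

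For the third, let $S=2\mathcal A^*f/f$, which has mean zero. Differentiation gives
\[
\partial_j\log f=2qy_j,\qquad \partial_iG_{ij}=(g_i)_j,\qquad
\partial_iy_j=-\Omega_{ij}\,g_i^\top\Omega g_j-(\Omega g_i)_j(\Omega g_j)_i .
\]
Furthermore $\sum_ig_i=kv-mu$ and $(kv-mu)^\top y=-n\,u^\top\Omega v$. Consequently
\begin{equation}\label{S}
S=4q^2\,y^\top Gy-4qn\,u^\top\Omega v-2q(S_1+S_2),
\end{equation}
where
\[
S_1=\sum_{i,j}G_{ij}\Omega_{ij}\,g_i^\top\Omega g_j,\qquad
S_2=\sum_{i,j}G_{ij}(\Omega g_i)_j(\Omega g_j)_i .
\]

The terms in \eqref{S} have large means that cancel, so we bound their gradients instead. Let $|\nabla\cdot|$ denote the norm of the differential in $G$ with respect to $\|\cdot\|_F$. We use $\|d\Omega\|_F\le\Xi^2\|dG\|_F$. This gives $\|dy\|\le\Xi^2\sqrt{A+B}\,\|dG\|_F$, and we also have $\|y\|\le\Xi\sqrt{A+B}$. Hence
\[
|\nabla(y^\top Gy)|\le3\Xi^3\|y\|\sqrt{A+B},\qquad |\nabla(u^\top\Omega v)|\le\Xi^2\sqrt{AB}.
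\]

For $I,J\in\{L,L^c\}$, let $t_{IJ}=\langle G_{IJ},\Omega_{IJ}\rangle$ and $d_{IJ}=\min(|I|,|J|)$. Both blocks have Frobenius norm at most $\Xi\sqrt{d_{IJ}}$. Thus $|t_{IJ}|\le\Xi^2d_{IJ}$ and $|\nabla t_{IJ}|\le2\Xi^3\sqrt{d_{IJ}}$. Since
\[
S_1=t_{LL}\,v^\top\Omega v+t_{L^cL^c}\,u^\top\Omega u-2t_{LL^c}\,u^\top\Omega v
\]
and $2\min(k,m)\sqrt{AB}\le kB+mA$, we get $|\nabla S_1|\le C\Xi^4(kB+mA)$. The quantity $S_2$ is a sum of four terms $\pm(\Omega w)_I^\top G_{IJ}(\Omega w')_J$ with $w,w'\in\{u,v\}$. Hence $|\nabla S_2|\le C\Xi^4(A+B)$.

Now regard $S$ as a function of the matrix $U$ with rows $U_i^\top$. Since $G=UU^\top$, we have $\|dG\|_F\le2\Xi^{1/2}\|dU\|_F$. The function $S$ is smooth outside a set of codimension $p-n+1$. By Lemma \ref{mom}, it is square integrable together with its gradient. Lemma \ref{cited}(c) and Lemma \ref{mom} then give
\[
\E S^2\le\frac{4\,\E(\Xi|\nabla S|^2)}{p-1}
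\le C\big[p^2V+p\{n^2AB+(kB+mA)^2+(A+B)^2\}\big].
\]
Each of the three terms in braces is at most $nV\le pV$. Therefore $\E S^2\le Cp^2V$, and $\|\mathcal A^*f\|_1=\E|S|/2\le Cp\sqrt V$.
\end{proof}

The next lemma is the main step. Its proof is an interpolation along the heat semigroup, in the manner of Duhamel's principle.

\begin{lemma}\label{comp}
For all $b>0$,
\[
\TV(Q_{k,b},P_0)\le Cb\sqrt{pAB},\qquad \TV(P_{k,b},Q_{k,b})\le C\big(b\sqrt V+b^2AB\big).
\]
\end{lemma}

\begin{proof}
The law $Q_{k,b}$ is a translate of $P_0$, so $\TV(Q_{k,b},P_0)\le b\|\partial f\|_1/2$. Lemma \ref{score} gives the first bound.

For the second, let $\varphi$ be a smooth, compactly supported function of $K$ with values in $[0,1]$. Write $x^\delta$ for the configuration obtained by adding $\delta$ to the last $m$ points of $x$. Put
\[
h_t(x)=\E\,\varphi\big(K(x^{\beta_t})\big),\qquad \beta_t\sim N(0,tI_p).
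\]
The derivatives of $h_t$ of each order are bounded uniformly in $t$, and
\[
\frac{d}{dt}h_t(x)=\frac12\Delta_\delta h_t(x^\delta)\big|_{\delta=0}.
\]
The function $h_t$ is invariant under Euclidean motions, so $h_t(x)=\Psi_t(K(x))$. The matrices $K(x)$ of affinely independent configurations form an open set. On it, a Cholesky factorization selects $x$ smoothly as a function of $K$. Hence $\Psi_t$ is smooth on this set.

Fix $G\in\mathcal E$, unit vectors $U_i$ with Gram matrix $G$, and a unit vector $w$ orthogonal to all of them. For $s\ge0$ let $x_i=r_iU_i+\sqrt s\,w\,\ind{i>k}$. This configuration is affinely independent. Expanding the squared distances gives
\[
K(x^\delta)=G-sN+\sum_i(U_i^\top\delta)\Lambda_i-\big(2\sqrt s\,w^\top\delta+\|\delta\|^2\big)N .
\]
Let $\psi_{t,s}(G)=\Psi_t(G-sN)$. The chain rule yields
\begin{equation}\label{gen}
\frac{d}{dt}\psi_{t,s}=(\mathcal A+2s\partial^2-p\partial)\psi_{t,s},\qquad
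\frac{d}{ds}\psi_{t,s}=-\partial\psi_{t,s}.
\end{equation}
The first derivative is bounded, by the heat equation. The second is bounded because $h_t(x)$ is an even function of the coefficient $\sqrt s$ of $w$, with bounded second derivative.

Set $T=b/p$ and $J(t)=\E\,\psi_{T-t,\,pt}(G)$. Then $J(0)=\int\varphi\,dP_{k,b}$ and $J(T)=\int\varphi\,dQ_{k,b}$. By \eqref{gen} the first-order terms cancel, and
\[
J'(t)=-\int_{\mathcal E}f\,(\mathcal A+2pt\,\partial^2)\psi_{T-t,\,pt}
=-\int_{\mathcal E}\psi_{T-t,\,pt}\,(\mathcal A^*f+2pt\,\partial^2f).
\]
To justify the integration by parts, replace $f$ by $f\chi(\det G/\eta)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. This function has compact support in $\mathcal E$. It converges to $f$ in $C^2$ as $\eta\to0$, because $q>2$. Both $\psi_{T-t,pt}$ and $(\mathcal A+2pt\partial^2)\psi_{T-t,pt}$ are bounded, so we may pass to the limit.

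Since $0\le\psi_{t,s}\le1$,
\[
|J(T)-J(0)|\le\frac bp\|\mathcal A^*f\|_1+\frac{b^2}{p}\|\partial^2f\|_1 .
\]
Apply Lemma \ref{score} and take the supremum over $\varphi$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Take $k=\tau$. By Lemma \ref{comp},
\[
\TV(P_{k,2b},P_0)\le Cb\big(\sqrt V+\sqrt{pAB}\big).
\]
Here the quadratic term has been absorbed: it is at most $b\sqrt{pAB}$ when this quantity is at most one, and otherwise the bound is trivial. Averaging over the radii and using the Cauchy--Schwarz inequality,
\[
\E\sqrt V\le\zeta_2\sqrt{2nkm},\qquad \E\sqrt{AB}\le\zeta_2\sqrt{km}.
\]
For $\delta\sim N(0,(2b/p)I_p)$ we have $\pr(\|\delta\|^2<b)=\pr(\chi_p^2<p/2)\le e^{-p/16}$. Since $n\le p$, Lemma \ref{red} completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}\label{s:t2}

We mix over a geometric grid of locations, as in \cite{LGS}, and use the truncated second moment method of Ingster \cite{IS}. Fix $c<c_1<1$ and let $b_k=c_1b_n(k)$. Let $\mathcal K$ consist of the integers $\lceil n^\lambda\rceil\lceil\ell^3\rceil^j\le n/2$, $j\ge0$. Then $\log|\mathcal K|=\ell\{1+o(1)\}$.

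Choose $\tau=k$ uniformly from $\mathcal K$, and then $\delta\sim N(0,(b_k/p)I_p)$. With probability tending to one, $\|\delta\|^2\ge c\,b_n(\tau)$. By Assumption \ref{a1}, Chebyshev's inequality and a union bound, with probability tending to one the radii satisfy
\[
\Big|\frac{A_k}{k\zeta_2}-1\Big|+\Big|\frac{B_k}{(n-k)\zeta_2}-1\Big|\le n^{-\lambda/4}\qquad\text{for all }k\in\mathcal K .
\]
Fix such radii. All estimates below are uniform over them and over $\mathcal K$. Lemma \ref{comp} gives
\[
\TV(P_{k,b_k},Q_{k,b_k})=O(\sqrt{n\ell/p})=o(1).
\]
By Lemma \ref{red}, it remains to show that $\bar Q=|\mathcal K|^{-1}\sum_kQ_{k,b_k}$ satisfies $\TV(\bar Q,P_0)\to0$.

Let $H_k=b_kN_k$, so that $Q_{k,b_k}$ has density $f(\cdot+H_k)$. For $k<l$ we have $\langle N_k,N_l\rangle=A_kB_l/2$. It follows that
\begin{equation}\label{ip}
q\|H_k\|_F^2=2c_1^2\ell\{1+o(1)\},\qquad q\langle H_k,H_l\rangle=O(\ell\sqrt{k/l})=O(\ell^{-1/2}).
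\end{equation}
Since $n\ell^2=o(p)$, we can choose $\eta$ with $\sqrt{n/p}=o(\eta)$ and $\eta\ell\to0$. Let $\mathcal G=\{K:\|K-I_n\|\le\eta\}$. As $\|H_k\|_F=O(\sqrt{\ell/p})=o(\eta)$, Lemma \ref{mom} gives $Q_{k,b_k}(\mathcal G)\to1$.

Let $K\in\mathcal G$, and let $H$ be symmetric with zero diagonal and $\|H\|_F=O(\sqrt{\ell/p})$. Taylor's formula for $\log\det$ gives
\begin{equation}\label{lan}
\log\frac{f(K+H)}{f(K)}=q\,\tr(K^{-1}H)-\frac q2\|H\|_F^2+O(\eta\ell).
\end{equation}
Put $M_k=f(K+H_k)/f(K)$. Choose $t\in(0,1)$ and $\gamma$ with $(1+t)c_1^2<\gamma<1$. Apply \eqref{lan} to $H_k$, $H_l$, $H_k+H_l$ and $(1+t)H_k$. On $\mathcal G$ this gives
\begin{align*}
M_kM_l\,f(K)&=f(K+H_k+H_l)\exp\{q\langle H_k,H_l\rangle+o(1)\},\\
M_k^{1+t}f(K)&=f(K+(1+t)H_k)\exp\{t(1+t)q\|H_k\|_F^2/2+o(1)\}.
\end{align*}
Every translate of $f$ integrates to one. By \eqref{ip} and Markov's inequality,
\[
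Q_{k,b_k}\big(\mathcal G\cap\{M_k>e^{\gamma\ell}\}\big)\le\exp\big[t\ell\{(1+t)c_1^2-\gamma+o(1)\}\big]\to0 .
\]

Let $\tilde M_k=M_k\,\ind{K\in\mathcal G,\ M_k\le e^{\gamma\ell}}$. Under $P_0$ we have shown that
\[
\E\tilde M_k\to1,\qquad \E\tilde M_k^2\le e^{\gamma\ell}=o(|\mathcal K|),\qquad \E\tilde M_k\tilde M_l\le1+o(1)\quad(k\ne l).
\]
Hence $\tilde M=|\mathcal K|^{-1}\sum_k\tilde M_k\to1$ in $L^2(P_0)$. The measure $\tilde M\,dP_0$ is dominated by $\bar Q$ and has mass tending to one. Thus $\TV(\bar Q,P_0)\to0$. \qed

\subsection{Proof of Proposition \ref{p1}}

Under $H_0$ all observations lie on a sphere centred at $\theta_0$. Under $H_1$ they lie on two distinct spheres, and these intersect in a null subset of each. Choose $p+1$ observations that include $X_1$ and $X_n$. Almost surely they are affinely independent, so they determine a unique sphere. This sphere is almost surely neither of the two original ones, because it contains both $X_1$ and $X_n$. Any further observation is independent of it and lies on it with probability zero. \qed

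\subsection{Proof of Theorem \ref{t3}}

\emph{Recovery of the radii.} If $X_i$, $X_{i_1}$ and $X_{i_2}$ have the same centre, then
\[
\frac{(X_i-X_{i_1})^\top(X_i-X_{i_2})}{R_i^2}-1
=-\frac{R_{i_1}}{R_i}U_i^\top U_{i_1}-\frac{R_{i_2}}{R_i}U_i^\top U_{i_2}+\frac{R_{i_1}R_{i_2}}{R_i^2}U_{i_1}^\top U_{i_2}.
\]
Since $\E\varrho_1^{-4}<\infty$, we have $\max_i\varrho_i^{-1}=o_p(n^{1/4})$. Also $\max_{j\le3}\varrho_j=O_p(1)$. The first two inner products are $O_p(\sqrt{\log n/p})$ uniformly in $i$. The last involves only $U_1,U_2,U_3$ and is $O_p(p^{-1/2})$. The right side is therefore uniformly
\[
o_p\big(n^{1/4}\sqrt{\log n/p}+\sqrt{n/p}\big)=o_p(1).
\]
The same holds at the other end of the sample. By the separation of $\mathcal R$, there is an event depending only on the noise, with probability tending to one, on which $\hat R_i=R_i$ for $i\le\tau$ and $\check R_j=R_j$ for $j>\tau$. Under $H_0$ all the estimates are correct on this event. We may thus replace them by the true radii.

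\emph{Decomposition.} Suppose $k\le\tau\le k'$ or $\delta=0$. Put
\[
A=\sum_{i\le k}R_i^{-2},\quad B=\sum_{j>k'}R_j^{-2},\quad
Y=A^{-1/2}\sum_{i\le k}\frac{U_i}{R_i},\quad Y'=B^{-1/2}\sum_{j>k'}\frac{U_j}{R_j}.
\]
Then
\begin{equation}\label{dec}
Z(k,k')=\frac{\sqrt{pAB}}2\Big\{\|\delta\|^2+2\delta^\top\Big(\frac{Y'}{\sqrt B}-\frac{Y}{\sqrt A}\Big)\Big\}+Z_0,\qquad Z_0=-\sqrt p\,Y^\top Y' .
\end{equation}
Given the radii, $Y$ and $Y'$ are independent and centred, with covariance $I_p/p$. Hence $Z_0$ has mean zero and variance one.

\emph{Size.} Chebyshev's inequality gives the size in (i). For (ii), the bound $\E\exp(a^\top U_i)\le\exp\{\|a\|^2/(2p)\}$ passes to $Y$ and $Y'$. With an independent $W\sim N(0,I_p)$ and $x^2<p$,
\[
\E e^{xZ_0}\le\E e^{x^2\|Y\|^2/2}=\E e^{xW^\top Y}\le(1-x^2/p)^{-p/2}.
\]
Thus $\pr(Z_0>x)\le\exp\{-x^2/2+x^4/(2p)\}$ for $0<x\le\sqrt{p/2}$. There are $O(\ell e^\ell)$ intervals. At $x^2=2\ell+4\log\ell$ the union bound is $O(1/\ell)$.

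\emph{Power.} Let $z=\|\delta\|^2\zeta_2\sqrt{p\tau(n-\tau)}/2$, so that $z\to\infty$ in both parts. In (i), take $k=k'=\tau$. The ratios $A/(\tau\zeta_2)$ and $B/\{(n-\tau)\zeta_2\}$ are bounded away from zero in probability, by positivity and the law of large numbers.

In (ii), take the interval $[k,k']$ that contains $\tau$. Both $k/\tau$ and $(n-k')/(n-\tau)$ lie in $[e^{-1/\ell},1]$. Since $\lambda_n\to\infty$, the two ratios above tend to one in probability, uniformly in $\tau$.

In either case, the conditional variance of the linear term inside the braces of \eqref{dec}, divided by $\|\delta\|^4$, is
\[
\frac{4(A^{-1}+B^{-1})}{p\|\delta\|^2}=O_p\Big(\frac{n}{z\sqrt{p\tau(n-\tau)}}\Big)=O_p(1/z).
\]
So $Z(\tau,\tau)\to\infty$ in probability in (i). In (ii), $Z(k,k')=z\{1+o_p(1)\}$ and $z\ge c\sqrt{2\ell}$. This exceeds the threshold with probability tending to one. \qed

\subsection{Proof of Theorem \ref{t4}}

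(i) If $\omega^2\le p/n$, then $b^*\le\sqrt{2p/(n\tau)}$. Since $\zeta_2\le2/p$, Theorem \ref{t1} applies.

Suppose now that $\omega^2>p/n$. Then $\omega\ge1$ and $b^*\le\sqrt2\min(\omega/\sqrt\tau,\sqrt p/\tau)$. Take $\theta_0=0$ under $H_0$. Under $H_1$, take $\delta\sim N(0,(2b/p)I_p)$ and $\theta_0=-\delta$. Only the first $\tau$ observations are then informative.

Let $g_\omega$ be the density of $w=R_1^2$. The noise density is $f_1(x)\propto w^{1-p/2}g_\omega(w)$ at $w=\|x\|^2$. It is $C^2$ with compact support. Direct differentiation gives
\[
s:=\frac{\nabla f_1}{f_1}=2x\Big(\frac{g_\omega'}{g_\omega}-\frac{p-2}{2w}\Big),\qquad
h:=\frac{\Delta f_1}{f_1}=4w\frac{g_\omega''}{g_\omega}+(8-2p)\frac{g_\omega'}{g_\omega}.
\]
Both have mean zero. As $p/2\le w\le3p/2$ and $\omega\ge1$, Assumption \ref{a3} gives $\E\|s\|^2=O(p)$ and $\E h^2=O(p^2/\omega^2)$.

Let $F=f_1^{\otimes\tau}$, and let $\tilde\Delta$ be the Laplacian for a common shift of all $\tau$ points. The heat semigroup contracts $L^1$, so the mixture alternative is within $(b/p)\|\tilde\Delta F\|_1$ of $F$ in $L^1$. Now
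\[
\frac{\tilde\Delta F}{F}=\sum_{i\le\tau}h(x_i)+2\sum_{i<j\le\tau}s(x_i)^\top s(x_j).
\]
The summands are uncorrelated, and $\E ss^\top=p^{-1}\E\|s\|^2I_p$. Hence
\[
\|\tilde\Delta F\|_1^2\le\tau\,\E h^2+2\tau^2(\E\|s\|^2)^2/p=O(\tau p^2/\omega^2+\tau^2p).
\]
The total variation distance is therefore $O\{b(\sqrt\tau/\omega+\tau/\sqrt p)\}=o(1)$. Also $\pr(\|\delta\|^2<b)\le e^{-p/16}$, and (i) follows.

(ii) For each of the two segments, indexed by $L$ and $R$, let $\bar\epsilon$ be the average noise, $\overline{R^2}$ the average squared radius, and $H$ the average of $\epsilon_i^\top\epsilon_j$ over distinct pairs. Put
\[
T_0=\|\delta\|^2+2\delta^\top(\bar\epsilon_R-\bar\epsilon_L)-2\bar\epsilon_L^\top\bar\epsilon_R .
\]
Then
\[
T_1=T_0+\overline{R^2}_L-\overline{R^2}_R+2H_R,\qquad T_2=T_0+H_L+H_R .
\]
Both statistics have mean $\|\delta\|^2$. Since $n-\tau\ge n/2$,
\[
\var(T_1)=O\Big(\frac{\omega^2+p/n+\|\delta\|^2}{\tau}\Big),\qquad
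\var(T_2)=O\Big(\frac p{\tau^2}+\frac{\|\delta\|^2}{\tau}\Big).
\]
As $b^*\ge1/\tau$, the chosen statistic has variance $O(b^{*2}+b^*\|\delta\|^2)$. Chebyshev's inequality proves both claims. \qed

\subsection{Some useful lemmas}

\begin{lemma}\label{cited}
Let $n\le p-4$.
\begin{itemize}
\item[(a)] \cite[Section 5.1]{Mu} The Gram matrix $G$ of $n$ independent uniform unit vectors in $\mathbb R^p$ has density proportional to $(\det G)^{(p-n-1)/2}$ on $\mathcal E$, with respect to Lebesgue measure on its entries above the diagonal.
\item[(b)] \cite[Theorem II.13]{DS}, \cite[Proposition 10.4]{HMT} For an $n\times p$ standard Gaussian matrix and $t>0$, each of the events $s_{\max}>\sqrt p+\sqrt n+t$ and $s_{\min}<\sqrt p-\sqrt n-t$ has probability at most $e^{-t^2/2}$. For $t\ge1$,
\[
\pr\Big(s_{\min}^{-1}\ge\frac{e\sqrt p}{p-n+1}\,t\Big)\le t^{-(p-n+1)}.
\]
\item[(c)] \cite{BGL} On a product of unit spheres of $\mathbb R^p$ with the uniform measure, every $F$ in the Sobolev space $H^1$ satisfies $\var(F)\le(p-1)^{-1}\E\|\nabla F\|^2$.
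\end{itemize}
\end{lemma}

\end{document}
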